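# Improved estimation under arbitrary Lévy noise: the role of the basis and of continuous symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask whether the least squares estimate of a periodic signal can be improved for all signals and all Lévy noises at once, by a rule based on finitely many empirical coefficients. The answer depends on the basis. In the trigonometric basis the James–Stein estimator and all its Baranchik modifications dominate least squares over their full Gaussian range of constants, whatever the jumps are. In the Haar basis no estimator dominates least squares, in any dimension, unless the noise variance is bounded in advance. The reason is symmetry: under Gaussian noise plus an arbitrary noise invariant under a compact group, the usual estimator is inadmissible if and only if the identity component of the group moves at least three dimensions.

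**AMS Subject Classification:** primary 62C15; secondary 62G08, 60G51.

## 1. Introduction

Let the observations follow the continuous time regression
$$dy_t=S(t)\,dt+d\xi_t,\qquad 0\le t\le n,\tag{1.1}$$
where $n$ is an integer, $S$ is an unknown $1$-periodic function in $L_2[0,1]$, and $\xi$ is a Lévy noise of unknown law. Denote by $X$ the vector of the first $d$ empirical coefficients of $S$ in an orthonormal basis.

Pchelintsev, Pchelintsev and Pergamenshchikov [13], building on [12], replace $X$ by $(1-c_n/|X|)X$. They show that this lowers the quadratic risk by at least
$$c_n^2=\frac{(d-1)^2\underline\sigma^2}{n^2\big(R+\sqrt{d\overline\sigma/n}\big)^2}\qquad\text{when }\|S\|\le R.\tag{1.2}$$
Here $\underline\sigma$ bounds the Brownian variance from below and $\overline\sigma$ bounds the total variance from above. This result is the same in every basis. It is confined to a ball, as is its extension to semimartingale noises [14]. The James–Stein estimator [9], which needs no ball, is set aside in [13] because the noise is not spherically symmetric.

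This raises a question. *Can one dispense with the ball and with the bound $\overline\sigma$, and does the basis then matter?*

For Gaussian observations the basis plays no role, and Baranchik [2] found a large class of improved estimators. Brown [5] proved inadmissibility for a fixed noise law under moment conditions. The theory for spherically symmetric laws is surveyed by Brandwein and Strawderman [4]. Without spherical symmetry, Shinozaki [15] treated independent symmetric coordinates using second and fourth moments, and Xu [18] treated sign-invariant laws using second and third moments. More recently, Fathi, Goldstein, Reinert and Saumard [7] obtained domination from bounds on Stein kernels or zero-bias couplings, mainly in high dimension. Ivolgina, Fletcher and Vemuri [8] considered small sub-Gaussian perturbations of Gaussian noise. All these non-spherical results need quantitative control of the non-Gaussian part of the noise.

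Our aim is to answer the question without such control. In the trigonometric basis, the James–Stein estimator works for every signal and every Lévy measure as soon as two frequencies are used. In the Haar basis, least squares is admissible in every dimension if $\overline\sigma=\infty$, and inadmissible for $d\ge3$ if $\overline\sigma<\infty$. The difference comes from time shifts, which act on trigonometric coefficients as a circle of rotations. This one circle can replace the whole orthogonal group, and we determine all compact groups that can do so.

Section 2 fixes the model. Sections 3 and 4 give the results for the trigonometric and Haar bases, and Section 5 gives the classification of groups. Sections 6 and 7 contain the tools. The main proofs are in Section 8, and auxiliary results are in the Appendix.

## 2. Noise process model

As in [13], let
$$\xi_t=\sigma_1w_t+\sigma_2z_t,\qquad \sigma=\sigma_1^2+\sigma_2^2 .$$
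Here $w$ is a standard Brownian motion, and $z$ is an independent compensated pure jump Lévy process whose Lévy measure satisfies $\int x^2\,\Pi(dx)=1$. No higher moment is assumed. We write $Q$ for the law of $\xi$. For $0<\underline\sigma<\overline\sigma\le\infty$, let $\mathcal Q(\underline\sigma,\overline\sigma)$ be the family of all such laws with $\sigma_1^2\ge\underline\sigma$, $\sigma\le\overline\sigma$ and arbitrary $\Pi$.

Let $\Phi=(\phi_1,\dots,\phi_d)'$ be a bounded orthonormal system in $L_2[0,1]$, extended periodically. Put $\theta=\int_0^1S\Phi\,dt$. Then
$$X=\frac1n\int_0^n\Phi\,dy=\theta+\eta,\qquad \eta=\sqrt s\,Z+Y,\tag{2.1}$$
where $s=\sigma_1^2/n$, $Z\sim\mathcal N(0,I_d)$, and $Y=(\sigma_2/n)\int_0^n\Phi\,dz$ is independent of $Z$. The covariance matrix of $\eta$ is $(\sigma/n)I_d$.

For a Borel map $g:\mathbb R^d\to\mathbb R^d$ set
$$\Delta_Q(g,\theta)=\mathbf E|X+g(X)-\theta|^2-\mathbf E|X-\theta|^2 .$$
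We say that $g$ *improves* $X$ on a family $\mathcal Q$ if $\Delta_Q(g,\theta)\le0$ for all $\theta\in\mathbb R^d$ and $Q\in\mathcal Q$, with strict inequality at least once. If no such $g$ exists, $X$ is *admissible* on $\mathcal Q$.

This covers the nonparametric problem of [13]. Let $\widehat S_\lambda$ be a weighted least squares estimate whose first $d$ weights equal one. By Parseval's identity, adding $g(X)\cdot\Phi$ to $\widehat S_\lambda$ changes its $L_2$ risk by exactly $\Delta_Q(g,\theta)$.

**Remark 2.1.** Like the procedures of [13], our estimators use finitely many coefficients, and admissibility refers to this class. An exact record of the whole path would allow one to delete the jumps, which is a different problem.

**Remark 2.2.** Given the jumps, $\eta$ is Gaussian with mean $Y$, rather than mean zero as stated in [13, Proposition 3.1]. The risk difference therefore contains the term $2\mathbf E\,Y\cdot g(X)$. The bound (1.2) is unaffected, since $u/|u|$ is the gradient of a convex function and the term is then nonpositive. The James–Stein field $u/|u|^2$ has no such property, and the sign of this term is the main difficulty.

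## 3. Improved estimation

In this section $d=2m+1$ with $m\ge2$, and $\Phi$ consists of the functions
$$1,\quad \sqrt2\cos2\pi jt,\quad\sqrt2\sin2\pi jt,\qquad 1\le j\le m.$$
Put $p=2m$ and $\widetilde X=(0,X_2,\dots,X_d)'$. We consider the corrections
$$g(X)=-\frac{r(|\widetilde X|^2)}{|\widetilde X|^2}\,\widetilde X\tag{3.1}$$
under Baranchik's condition:

**B)** *The function $r$ is nondecreasing and $0\le r\le 2(p-2)\underline\sigma/n$.*

**Theorem 3.1.** *Under* **B)**, *for every $n\ge1$, every $S$ and every $Q\in\mathcal Q(\underline\sigma,\infty)$,*
$$\Delta_Q(g,\theta)\le-\mathbf E\,\frac{r(|\widetilde X|^2)\big(2(p-2)s-r(|\widetilde X|^2)\big)}{|\widetilde X|^2}\le0 .\tag{3.2}$$
*For the James–Stein choice $r\equiv(p-2)\underline\sigma/n$,*
$$\Delta_Q(g,\theta)\le-\frac{(p-2)^2\underline\sigma^2}{n^2\,(\|S\|^2+p\sigma/n)} .\tag{3.3}$$

**Remark 3.1.** The estimator uses neither $R$ nor $\overline\sigma$. On the ball $\|S\|\le R$, the gain (3.3) is at least $(1-2/p)^2$ times the gain (1.2), and it involves the true norm $\|S\|$ in place of $R$. Condition **B)** includes the positive-part estimator. Its upper bound cannot be raised, even for Gaussian noise.

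The Brownian component is not essential either. Put
$$\gamma_Q=\sigma_1^2+\int\min(\sigma_2^2x^2,1)\,\Pi(dx).$$

**Theorem 3.2.** *Let $\mathcal Q$ be any family of Lévy noises as in Section 2, with $\sigma_1=0$ allowed, and let $\gamma=\inf_{\mathcal Q}\gamma_Q$.*

*(i) If $\gamma>0$, put $a=p/n^2$, $c=p\gamma/(108n)$ and $g(X)=-c\widetilde X/(a+|\widetilde X|^2)$. Then for all $S$ and $Q\in\mathcal Q$,*
$$\Delta_Q(g,\theta)\le-\frac{c^2}{a+\|S\|^2+p\sigma/n}.$$

*(ii) If $\gamma=0$ and $\sup_{\mathcal Q}\sigma<\infty$, then any $g$ with $\Delta_Q(g,\theta)\le0$ for all $\theta$ and $Q\in\mathcal Q$ vanishes Lebesgue almost everywhere.*

## 4. Admissibility of the least squares estimate

For step functions the situation is reversed, already for the simplest impulse noise.

**Theorem 4.1.** *Let $\Phi$ take finitely many values, with $d$ arbitrary, or let $\Phi=(1,\sqrt2\cos2\pi t,\sqrt2\sin2\pi t)'$. Fix $\sigma_1\neq0$ and consider the noises*
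$$\xi_t=\sigma_1w_t+\sigma_2(N_t-t),\qquad\sigma_2\in\mathbb R,$$
*where $N$ is a standard Poisson process. If $\Delta_Q(g,\theta)\le0$ for all these noises and all $\theta$, then $g=0$ almost everywhere. In particular, $X$ is admissible on $\mathcal Q(\underline\sigma,\infty)$.*

**Remark 4.1.** The theorem applies to the Haar, Walsh and histogram systems. Together with Theorem 3.1, it also shows that least squares on trigonometric polynomials of degree $m$ can be improved on $\mathcal Q(\underline\sigma,\infty)$ if and only if $m\ge2$.

An upper bound on the variance restores Stein's phenomenon in the Haar basis.

**Theorem 4.2.** *Let $\Phi$ consist of the first $d\ge3$ Haar functions and let $\overline\sigma<\infty$. Then there exists $g$ such that $\Delta_Q(g,\theta)<0$ for all $\theta\in\mathbb R^d$ and all $Q\in\mathcal Q(\underline\sigma,\overline\sigma)$.*

However, this $g$ cannot be the James–Stein correction, no matter how small the jump variance is.

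**Proposition 4.3.** *Let $\Phi$ take finitely many values, let $d\ge3$, $\sigma_1\sigma_2\ne0$, and let $g(u)=-cu/|u|^2$ with $c>0$. Then $\Delta_Q(g,\theta)>0$ for some $\theta$ and some symmetric two-point measure $\Pi$.*

## 5. Noises invariant under a group

Let $K$ be a closed subgroup of $O(d)$ with identity component $K^0$. Let $F$ be the subspace fixed by $K^0$. Since $K/K^0$ is finite, $F$ is exactly the set of vectors with finite $K$-orbit. Define
$$p(K)=d-\dim F.$$
Fix $s>0$ and consider the model
$$X=\theta+\sqrt s\,Z+Y,\tag{5.1}$$
where $Y$ is independent of $Z$ and its law ranges over all centred, square integrable, $K$-invariant laws. Let $\widetilde X$ be the projection of $X$ onto $F^\perp$.

**Theorem 5.1.** *In the model (5.1), $X$ can be improved if and only if $p(K)\ge3$. More precisely:*

*(i) If $p=p(K)\ge3$, then the correction (3.1) satisfies (3.2) for every nondecreasing $r$ with $0\le r\le2(p-2)s$.*

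*(ii) If $p(K)\le2$, then any $g$ that never increases the risk vanishes almost everywhere.*

**Remark 5.1.** The case $K=O(d)$ is classical. Part (i) also covers:

- any phase-invariant interference in $\mathbb C^m$, $m\ge2$;
- the Fourier coefficients of any stationary process on the circle, with at least two frequencies;
- the spherical harmonic coefficients of any isotropic random field on the sphere.

By part (ii), exchangeability and sign symmetry together are insufficient in every dimension.

For Gaussian $Y$ with covariance $\Sigma$, invariance forces $\operatorname{tr}\Sigma\ge2\lambda_{\max}(\Sigma)$ on $F^\perp$. Part (i) may thus be seen as a non-Gaussian counterpart of the trace condition of Bock [3].

## 6. Integration by parts for the Lévy noise

Let $\nu$ be the image of the measure $n\,dt\,\Pi(dx)$ on $[0,1]\times\mathbb R$ under the map $(t,x)\mapsto\sigma_2x\Phi(t)/n$. The Lévy–Khinchine formula gives
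$$\mathbf Ee^{i\omega\cdot Y}=\exp\int(e^{i\omega\cdot v}-1-i\omega\cdot v)\,\nu(dv).\tag{6.1}$$
The following identity is standard. For its use in risk estimation, see Averkamp and Houdré [1].

**Proposition 6.1.** *If $h:\mathbb R^d\to\mathbb R^d$ is bounded and has bounded continuous derivatives, then*
$$\mathbf E\,\eta\cdot h(X)=s\,\mathbf E\operatorname{div}h(X)+\mathbf E\int v\cdot\big(h(X+v)-h(X)\big)\,\nu(dv).\tag{6.2}$$

**Proof.** For $h(u)=e^{i\omega\cdot u}e_j$, differentiate the characteristic function of $\eta$ in $\omega_j$. Fourier inversion then gives (6.2) for smooth compactly supported $h$. The general case follows by dominated convergence, because $\int|v|^2\nu(dv)<\infty$. ∎

## 7. An inequality for group orbits

In this section $H$ is a compact connected subgroup of $O(p)$ with no nonzero fixed vector, and $dk$ is its invariant probability measure.

**Lemma 7.1.** *If $|u|>|v|$, then*
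$$\int_H\frac{dk}{|u+kv|^2}\le\frac1{|u|^2-|v|^2}.$$

**Proof.** We may assume $v\ne0$. Put
$$e=-\frac u{|u|},\qquad f=\frac v{|v|},\qquad \zeta(k)=e\cdot kf,\qquad \tau=\frac{|u|^2+|v|^2}{2|u||v|}.$$
Then $|u+kv|^2=2|u||v|(\tau-\zeta)$ and $|u|^2-|v|^2=2|u||v|\sqrt{\tau^2-1}$. It therefore suffices to show, for all unit vectors $e,f$ and all $\tau>1$, that
$$C(\tau):=\int_H\frac{dk}{\tau-\zeta}\le\frac1{\sqrt{\tau^2-1}}.\tag{7.1}$$

Decompose $\mathbb R^p$ into orthogonal irreducible subspaces, and let $e_j,f_j$ be the components of $e,f$. Then $\zeta=\sum a_j\zeta_j$, where $a_j=|e_j||f_j|$, $\sum a_j\le1$, and $\zeta_j$ is a function of the same form for the $j$-th subspace. By convexity,
$$\frac1{\tau-\zeta}\le\sum_j\frac{a_j}{\tau-\zeta_j}+\frac{1-\sum_j a_j}{\tau}.$$
So we may assume that $H$ acts irreducibly. For time shifts the proof ends here, because each $\zeta_j$ is a pure cosine and satisfies (7.1) with equality.

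In general, the Lie algebra of $H$ is nonzero, since $H$ is connected and acts nontrivially. Let $A_1,\dots,A_l$ be a basis of it, orthonormal for $\operatorname{tr}(A'B)$. These matrices are skew-symmetric. The symmetric matrix $\sum A_i'A_i=-\sum A_i^2$ commutes with $H$, so it equals $\lambda I$ with $\lambda>0$.

Let $D_i$ denote differentiation at $t=0$ along $t\mapsto ke^{tA_i}$. Then $\sum D_i^2\zeta=-\lambda\zeta$. Since $A_if\perp f$, we have $D_i\zeta=(k^{-1}e-\zeta f)\cdot A_if$, and hence
$$\sum_i(D_i\zeta)^2\le(1-\zeta^2)\sum_i|A_if|^2=\lambda(1-\zeta^2).$$
We now integrate by parts on $H$, as in Stein's method for eigenfunctions [11]:
$$\int\frac{\zeta\,dk}{\tau-\zeta}=\frac1\lambda\int\frac{\sum_i(D_i\zeta)^2}{(\tau-\zeta)^2}\,dk\le\int\frac{1-\zeta^2}{(\tau-\zeta)^2}\,dk.$$
Equivalently, $\int(1-\tau\zeta)(\tau-\zeta)^{-2}dk\ge0$. Consequently
$$\frac{d}{d\tau}\Big(\sqrt{\tau^2-1}\,C(\tau)\Big)=\frac1{\sqrt{\tau^2-1}}\int\frac{1-\tau\zeta}{(\tau-\zeta)^2}\,dk\ge0 .$$
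As $\sqrt{\tau^2-1}\,C(\tau)\to1$ when $\tau\to\infty$, we obtain (7.1). ∎

**Lemma 7.2.** *Let $r\ge0$ be bounded and nondecreasing, and let $h(u)=r(|u|^2)u/|u|^2$, with $h(0)=0$. Then for all $u,v\in\mathbb R^p$,*
$$\int_Hkv\cdot h(u+kv)\,dk\ge0 .$$

**Proof.** Put $q=|u+kv|^2$ and $b=|u|^2-|v|^2$. Where $q>0$,
$$2\,kv\cdot h(u+kv)=r(q)(1-b/q).$$
If $b\le0$, this is nonnegative. If $b>0$, monotonicity of $r$ gives $r(q)(1-b/q)\ge r(b)(1-b/q)$. The integral of the right side is nonnegative by Lemma 7.1. ∎

## 8. Proofs

### 8.1. Proof of Theorems 5.1(i) and 3.1

Denote projections onto $F^\perp$ by a tilde, and take $h$ as in Lemma 7.2. The vector $\widetilde X$ has a bounded density in dimension $p\ge3$, so $\mathbf E|\widetilde X|^{-2}<\infty$. The risk difference equals
$$\mathbf E|h(\widetilde X)|^2-2\sqrt s\,\mathbf E\,\widetilde Z\cdot h(\widetilde X)-2\,\mathbf E\,\widetilde Y\cdot h(\widetilde X),\tag{8.1}$$
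and all three terms are finite.

For smooth $r$ we have $\operatorname{div}h(u)\ge(p-2)r(|u|^2)/|u|^2$. Stein's identity [17], applied conditionally on $Y$, yields
$$\sqrt s\,\mathbf E\,\widetilde Z\cdot h(\widetilde X)\ge(p-2)s\,\mathbf E\frac{r(|\widetilde X|^2)}{|\widetilde X|^2}.$$
This extends to every bounded nondecreasing $r$ by mollification and dominated convergence.

The group $K^0$ acts on $F^\perp$ without nonzero fixed vectors and preserves the law of $\widetilde Y$. By independence and Lemma 7.2,
$$\mathbf E\,\widetilde Y\cdot h(\widetilde X)=\mathbf E\int_{K^0}k\widetilde Y\cdot h\big(\widetilde\theta+\sqrt s\,\widetilde Z+k\widetilde Y\big)\,dk\ge0 .$$
Substituting both bounds in (8.1) proves Theorem 5.1(i).

For the trigonometric system, $\Phi(t+t_0)=k_{t_0}\Phi(t)$, where $k_{t_0}$ fixes the first coordinate and rotates the $j$-th frequency plane by the angle $2\pi jt_0$. These matrices form a compact connected group whose fixed space is the first axis. They preserve $\nu$, and hence the law of $Y$ by (6.1). Since $s\ge\underline\sigma/n$, the bound (3.2) follows. Finally, Jensen's inequality gives $\mathbf E|\widetilde X|^{-2}\ge(\|S\|^2+p\sigma/n)^{-1}$, which proves (3.3). ∎

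### 8.2. Proof of Theorem 3.2

(i) Discard the first coordinate and put $h(u)=u/(a+|u|^2)$ on $\mathbb R^p$. Then
$$\operatorname{div}h(u)\ge\frac{p-2}{a+|u|^2},\qquad |h(u)|^2\le\frac1{a+|u|^2}.$$
In the jump term of (6.2), integrate first over $t$. The part $v\cdot h(\widetilde X)$ disappears, because the nonconstant basis functions have zero mean. To the remaining part apply Lemma A.1, with $|v|^2=p\sigma_2^2x^2/n^2$. Since $p-2\ge p/108$, we get
$$\mathbf E\,\widetilde\eta\cdot h(\widetilde X)\ge\frac{p\gamma_Q}{108n}\,\mathbf E\frac1{a+|\widetilde X|^2}.$$
Hence $\Delta_Q(g,\theta)\le-c^2\,\mathbf E(a+|\widetilde X|^2)^{-1}$, and Jensen's inequality gives the claim.

(ii) Below, $C$ denotes constants independent of $Q$. The Brownian part and the compensated jumps of $\xi$ of size at most one contribute at most $C\sqrt{\gamma_Q}$ to $\mathbf E|\eta|$. By the Cauchy–Schwarz inequality, the remaining compensated jumps contribute at most $C\sqrt{\sigma\gamma_Q}$. So there are noises $\eta_k$ from the family with $\mathbf E|\eta_k|\to0$. We may assume $\mathbf P(|\eta_k|\le1)\ge1/2$.

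The hypothesis on $g$ implies
$$\mathbf E|g(\theta+\eta_k)|^2\le2\,\mathbf E|\eta_k||g(\theta+\eta_k)|\le4\,\mathbf E|\eta_k|^2\le C .\tag{8.2}$$
Integrate over $\theta$ in the ball $B(u,2)$. The integral of the left side is at least $\frac12\int_{B(u,1)}|g|^2$. These local integrals are thus bounded in $u$, and so $M=\sup_u\int_{B(u,2)}|g|<\infty$. The first inequality in (8.2) now gives
$$\int_{B(u,1)}|g|^2\le4M\,\mathbf E|\eta_k|\to0 .\qquad∎$$

### 8.3. Proof of Theorems 4.1 and 5.1(ii)

Both theorems follow from one statement.

**Proposition 8.1.** *Let $Y$ be square integrable and independent of $Z$. Assume one of the following:*

*(a) $Y$ takes countably many values in a subspace $F$ of codimension at most two, and $\mathbf EYY'=\kappa P_F$, where $\kappa>0$ and $P_F$ is the projection onto $F$;*

*(b) $d=3$ and $Y$ has a nonzero atom.*

*If $\mathbf E|Z+xY+g(\theta+Z+xY)|^2\le\mathbf E|Z+xY|^2$ for all $\theta\in\mathbb R^d$ and $x\in\mathbb R$, then $g=0$ almost everywhere.*

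**Proof.** In case (b) put $F=\mathbb R^3$.

*Step 1: smoothing.* Taking $x=0$ shows that $\Gamma(\theta)=\mathbf E|g(\theta+Z)|^2\le4d$. Hence $G(\theta)=\mathbf Eg(\theta+Z)$ is smooth and bounded, with all derivatives bounded. Moreover $\operatorname{div}G(\theta)=\mathbf E\,Z\cdot g(\theta+Z)$. The hypothesis reads
$$\mathbf E(\Gamma+2\operatorname{div}G)(\theta+xY)+2x\,\mathbf E\,Y\cdot G(\theta+xY)\le0 .\tag{8.3}$$
Since $\Gamma\ge|G|^2$, it follows that
$$2\operatorname{div}G+|G|^2\le0,\qquad\sup_{x,\theta}\;x\,\mathbf E\,Y\cdot G(\theta+xY)<\infty .\tag{8.4}$$
Let $\mathcal G$ be the set of all smooth fields $\mathbb R^d\to\mathbb R^d$ that are bounded with all their derivatives and satisfy (8.4). It suffices to prove $\mathcal G=\{0\}$, because (8.3) with $x=0$ then gives $\Gamma=0$.

*Step 2: a maximally invariant field.* Suppose $\mathcal G\ne\{0\}$. Choose a subspace $V\subset F$ of maximal dimension such that some nonzero $G\in\mathcal G$ is invariant under translations by $V$. Fix this $G$. We claim that for every $v\in F\setminus V$,
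$$G_T(\theta):=\frac1T\int_0^TG(\theta+xv)\,dx\to0\qquad\text{as }T\to\infty.\tag{8.5}$$
By convexity, the fields $G_T$ satisfy (8.4), and all their bounds are uniform in $T$. By the Arzelà–Ascoli theorem, every sequence $T\to\infty$ has a subsequence along which $G_T$ converges locally uniformly, with all derivatives. The limit lies in $\mathcal G$ by dominated convergence. It is invariant under $V$, and also under $\mathbb Rv$, since
$$|G_T(\theta+tv)-G_T(\theta)|\le2|t|\,\|G\|_\infty/T .$$
By maximality of $V$ the limit is zero. This proves (8.5).

*Step 3: the atoms.* Fix $\theta\in\mathbb R^d$ and $v\in F$, and put
$$\psi(x)=\mathbf E\,Y\cdot G(\theta+x(Y-v)).$$
By (8.5), invariance under $V$, and dominated convergence, the averages of $\psi$ over $[0,T]$ and over $[-T,0]$ both tend to
$$\ell=\mathbf E\big[Y\mathbf 1_{\{Y-v\in V\}}\big]\cdot G(\theta).$$
The function $\psi$ is bounded. Also $x\psi(x)$ is bounded above, by (8.4) applied at $\theta-xv$. Therefore the first average gives $\ell\le0$ and the second gives $\ell\ge0$. Thus
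$$\mathbf E\big[Y\mathbf 1_{\{Y-v\in V\}}\big]\cdot G(\theta)=0\qquad\text{for all }v\in F,\ \theta\in\mathbb R^d.\tag{8.6}$$

*Step 4: reduction to a plane.* For a subspace $L$ with orthonormal basis $(e_j)$, write $\operatorname{div}_LG=\sum_je_j\cdot\partial_{e_j}G$.

In case (a), let $P$ be the projection onto $F\cap V^\perp$. The events in (8.6) are $\{PY=Pv\}$. Multiply (8.6) by $Pv$ and sum over the countably many values of $PY$:
$$0=P\,(\mathbf EYY')\,G(\theta)=\kappa PG(\theta).$$
So $G$ is constant along $V$ and has no component in $F\cap V^\perp$. Hence $\operatorname{div}G=\operatorname{div}_{F^\perp}G$.

In case (b), if $V\neq\{0\}$, then $\operatorname{div}G=\operatorname{div}_{V^\perp}G$. If $V=\{0\}$, apply (8.6) to a nonzero atom $v$. This gives $v\cdot G=0$, so $\operatorname{div}G=\operatorname{div}_{v^\perp}G$.

In every case $\operatorname{div}G=\operatorname{div}_LG$ with $\dim L\le2$. Lemma A.2 gives $G=0$, a contradiction. ∎

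To prove Theorem 4.1, rescale so that $s=1$ and take $Y=\int_0^n\Phi\,d(N_t-t)$. If $\Phi$ takes finitely many values, then $Y$ takes countably many values and $\mathbf EYY'=nI_d$, so (a) holds. For the three-dimensional trigonometric system, $Y=(-n,0,0)'$ on the event $\{N_n=0\}$, so (b) holds.

To prove Theorem 5.1(ii), rescale in the same way and take $Y=\varepsilon ke$. Here $\varepsilon$ is a random sign, $k$ is uniform on $K$, $e$ is uniform on an orthonormal basis of $F$, and the three are independent. If $F=\{0\}$, take $Y=0$. This vector is centred, $K$-invariant and finitely valued, and it satisfies (a). All its multiples are allowed in the model (5.1). ∎

### 8.4. Proof of Theorem 4.2

The first $d$ Haar functions span the step functions on a partition of $[0,1]$ into $d$ intervals. After an orthogonal change of coordinates we may take the $\phi_i$ to be their normalized indicators. It suffices to improve three coordinates, so we work in $\mathbb R^3$.

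Write $\omega=(\theta,Q)$ and $\Delta_\omega(g)=\Delta_Q(g,\theta)$. Let $f_\omega$ be the density of $X$, which is smooth and positive. We use the separation method of Stein [16] and, in the spirit of Brown [6], bound a Bayes gain from below by a Sobolev-type inequality.

*Step 1: the Bayes gain.* The measure $\nu$ is now carried by the coordinate axes. Thus (6.2) gives, for test functions $\psi$,
$$\mathbf E_\omega\,\eta_i\psi(X)=\int m_{\omega,i}(dx)\int_0^1\mathbf E_\omega\,\partial_i\psi(X+txe_i)\,dt.$$
Here $m_{\omega,i}$ is a positive measure of total mass at most $\overline\sigma/n$, with an atom of mass at least $\underline\sigma/n$ at zero.

For a finitely supported prior $\pi$, set
$$f=\sum_\omega\pi_\omega f_\omega,\qquad f_i(u)=\sum_\omega\pi_\omega\int m_{\omega,i}(dx)\int_0^1f_\omega(u-txe_i)\,dt .$$
Then $\mathbf E_\pi(\eta_i\mid X)=-(\partial_if_i/f)(X)$. Truncating this conditional expectation shows that
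$$\inf_{g\text{ bounded}}\sum_\omega\pi_\omega\Delta_\omega(g)=-I,\qquad I=\sum_{i=1}^3\int\frac{(\partial_if_i)^2}{f}.\tag{8.7}$$

*Step 2: a lower bound for $I$.* Constants in this step do not depend on $\pi$. The atom at zero gives $f\le Cf_i$. For $\psi\ge0$ we have
$$\int\psi f_i\le\frac{\overline\sigma}n\int f\,M_i\psi,\qquad M_i\psi(u)=\sup_x\int_0^1\psi(u+txe_i)\,dt.$$
The Hardy–Littlewood maximal operator $M_i$ is bounded on $L_{3/2}$. By duality, $\|f_i\|_3\le C\|f\|_3$.

Since $f_i$ is integrable along almost every line in the direction $e_i$,
$$f_i^2\le F_i:=\int f_i|\partial_if_i|\,du_i\quad\text{almost everywhere.}$$
The Cauchy–Schwarz and Hölder inequalities give
$$\|F_i\|_{L_1(\mathbb R^2)}\le I^{1/2}\Big(\int f_i^2f\Big)^{1/2}\le CI^{1/2}\|f\|_3^{3/2}.$$
As $F_i$ does not depend on $u_i$, the Loomis–Whitney inequality [10] states that $\int\prod_iF_i^{1/2}\le\prod_i\|F_i\|_{L_1(\mathbb R^2)}^{1/2}$. Therefore
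$$\|f\|_3^3\le C\int f_1f_2f_3\le CI^{3/4}\|f\|_3^{9/4},$$
that is, $I\ge c_0\|f\|_3$ for some $c_0>0$. Fix a bounded function $U>0$ with $\|U\|_{3/2}<c_0$. Then for every $\pi$,
$$\int Uf<I .\tag{8.8}$$

*Step 3: one estimator for all $\omega$.* Let $\mathcal C_\omega=\{g:\Delta_\omega(g)+\mathbf E_\omega U(X)\le0\}$. Given a finite set $\Omega$ of parameters, consider
$$\{a\in\mathbb R^\Omega:\ \text{for some bounded }g,\ \ a_\omega\ge\Delta_\omega(g)+\mathbf E_\omega U(X)\text{ for all }\omega\in\Omega\}.$$
This set is convex. If it missed the open negative orthant, separation would give a prior $\pi$ with $\sum\pi_\omega\Delta_\omega(g)+\int Uf\ge0$ for all bounded $g$. This contradicts (8.7) and (8.8). So the sets $\mathcal C_\omega$ have the finite intersection property.

Fix $\omega_0$. Each $\mathcal C_\omega\cap\mathcal C_{\omega_0}$ is convex and bounded in $L_2(f_{\omega_0})$. It is closed by Fatou's lemma, since all the laws of $X$ are equivalent to Lebesgue measure. These sets are therefore weakly compact and have a common point $g$. For this $g$ we have $\Delta_\omega(g)\le-\mathbf E_\omega U(X)<0$ for all $\omega$. ∎

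## 9. Conclusion

In the model (1.1), improvement on a ball does not depend on the basis, whereas improvement for all signals does. In the trigonometric basis the classical shrinkage estimators need no correction for jumps. In the Haar basis improvement is possible exactly when $d\ge3$ and the noise variance is bounded. For noises invariant under a compact group, Stein's threshold of three applies to the number of dimensions moved by continuous symmetries.

Two points remain open. The estimator in Theorem 4.2 is not explicit. Also, for the first $d$ trigonometric functions on $\mathcal Q(\underline\sigma,\infty)$, least squares is admissible for $d\le3$ and inadmissible for $d\ge5$, but we have not decided the case $d=4$, where a frequency pair is cut in half.

## 10. Appendix

### A.1. Proof of Proposition 4.3

Put $G(u)=\mathbf Eg(u+\sqrt sZ)$ and $\Delta_0(u)=c\,(c-2(d-2)s)\,\mathbf E|u+\sqrt sZ|^{-2}$. Conditioning on $Y$ and using Stein's identity, we find
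$$\Delta_Q(g,\theta)=\mathbf E\Delta_0(\theta+Y)+2\,\mathbf E\,Y\cdot G(\theta+Y).$$
Moreover $|\Delta_0(u)|+|G(u)|^2\le C/(1+|u|^2)$.

Let $v\ne0$ be a value taken by $\Phi$ on a set of positive measure, and let $\varphi_s$ be the density of $\sqrt sZ$. Pairing $u$ with $-u$ shows that
$$v\cdot G(-v)=c\int\frac{v\cdot u}{|u|^2}\,\varphi_s(u-v)\,du>0 .$$
Take $\Pi=(\delta_b+\delta_{-b})/(2b^2)$, $x=|\sigma_2|b/n$ and $\theta=-(1+x)v$, and let $x\to\infty$. The number of jumps on $[0,n]$ is Poisson with mean proportional to $x^{-2}$. Hence $\mathbf E\Delta_0(\theta+Y)=O(x^{-2})$.

The contributions to $\mathbf E\,Y\cdot G(\theta+Y)$ are as follows.

- With no jump, $Y=0$ and the contribution is zero.
- One jump with $Y=xv$ contributes at least $\kappa/x$ for some $\kappa>0$.
- One jump with $Y=xv'$, $v'\ne v$, contributes $O(x^{-2})$. Indeed $v'$ ranges over a finite set, so $|G(\theta+Y)|=O(1/x)$.
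- Two or more jumps contribute $O(x^{-3})$.

Thus $\Delta_Q(g,\theta)\ge2\kappa/x-O(x^{-2})>0$ for large $x$. ∎

### A.2. The gain from a single jump

**Lemma A.1.** *Let $\widetilde\Phi$ consist of the $p=2m\ge4$ nonconstant trigonometric functions of Section 3. Put $v(t)=x\widetilde\Phi(t)$ and $\rho^2=|v(t)|^2=px^2$. Then for all $x\in\mathbb R$, $a>0$ and $u\in\mathbb R^p$,*
$$J:=\int_0^1\frac{v(t)\cdot(u+v(t))}{a+|u+v(t)|^2}\,dt\ge\frac{\min(\rho^2,a)}{108\,(a+|u|^2)}.$$

**Proof.** Write $u\cdot v(t)=|u|\rho\,\zeta(t)$, where $\zeta(t)=\sum_ja_j\cos(2\pi jt+\alpha_j)$, $a_j\ge0$, $\sum a_j\le1$ and $\int_0^1\zeta^2dt=1/p$. Put
$$W=a+|u|^2,\qquad A=W+\rho^2,\qquad b=W-\rho^2,\qquad\beta=2|u|\rho/A<1 .$$
Then
$$2J=1-\frac bA\int_0^1\frac{dt}{1+\beta\zeta(t)} .$$
If $b\le0$, then $2J\ge1\ge a/W$, which suffices. Let $b>0$.

The function $\chi(\zeta)=(1+\beta\zeta)^{-1}-\beta^2\zeta^2/8$ is convex on $[-1,1]$. Jensen's inequality gives $\int\chi(\zeta)\,dt\le\int\chi(\cos2\pi t)\,dt$. Since $p\ge4$,
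$$\int_0^1\frac{dt}{1+\beta\zeta}\le\frac1{\sqrt{1-\beta^2}}-\frac{\beta^2}{32}.$$
Set $D^2=A^2(1-\beta^2)=b^2+4a\rho^2$. Then $1-b/D=4a\rho^2/(D(D+b))\ge2a\rho^2/A^2$, and therefore
$$2J\ge\frac{\rho^2}{A^2}\Big(2a+\frac{b|u|^2}{8A}\Big).$$
If $\rho^2\le W/2$, then $A\le3W/2$ and $b/A\ge1/3$, so $2J\ge\rho^2/(54W)$. If $W/2<\rho^2<W$, then $A\le2W$, so $2J\ge a/(4W)$. ∎

### A.3. A Liouville property

The next lemma is the classical argument behind admissibility in dimension two (cf. [6]).

**Lemma A.2.** *Let $G$ be a smooth field on $\mathbb R^d$ with $2\operatorname{div}_LG+|G|^2\le0$, where $\dim L\le2$. Then $G=0$.*

**Proof.** The case $L=\{0\}$ is immediate. Otherwise fix $\theta$ and integrate over $\theta+L$. For a compactly supported Lipschitz function $\psi$,
$$\int\psi^2|G|^2\le4\int\psi\,\nabla\psi\cdot G,\qquad\text{whence}\qquad\int\psi^2|G|^2\le16\int|\nabla\psi|^2 .$$
Take $\psi(\theta+u)=\min\{1,(1-\ln|u|/\ln T)_+\}$. The right side tends to zero as $T\to\infty$, so $G(\theta)=0$. ∎
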